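# Optimal QoS-Differentiated Pricing in Cloud Computing: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and De Pellegrini showed how a cloud service provider can jointly price a menu of service level agreements (SLAs) and divide its servers among them so as to maximize revenue. In their model, users are strictly ordered by what they would pay for a shorter delay, and each server carries a bounded job rate that depends on its SLA. Their scheme is optimal up to an arbitrarily small price margin, and runs in polynomial time when the number of SLAs is fixed. We give a short, self-contained proof of this theorem. One inequality between neighboring SLAs both sorts the users and bounds the prices, however ties are broken. One counting bound settles capacity planning. The proof also bounds the revenue lost to the margin, and gives an operation count independent of the number of servers.

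**Index Terms.** Cloud computing, posted prices, capacity planning, single crossing.

## 1 Introduction

### 1.1 Motivation

A server can be loaded more heavily when its jobs are allowed to wait longer. A cloud service provider (CSP) may therefore gain by selling several SLAs, with a discount for each longer delay. This raises two coupled questions. The prices determine which users select each SLA, while the division of the servers determines how many of their jobs can be admitted.

Wu and De Pellegrini [1] answered both questions. Users split into consecutive blocks, the block boundaries determine the optimal prices, and servers are assigned greedily. Searching over the boundaries then solves the joint problem. Their derivation takes thirteen numbered statements and three auxiliary optimization problems. Our aim is to reach the same conclusions directly.

### 1.2 Main Results

**(i) Model Overview** (Sections 3 and 4). There are $K$ users, $L$ SLAs and $m$ servers. We keep the model of [1], including integral server counts, partial admission of jobs, unused SLAs and random tie-breaking. From the utilities we need only monotonicity and strict single crossing (Assumption 1).

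**(ii) Analytical Results** (Section 5). Let $H$ be the total job arrival rate. For any $\epsilon>0$, the scheme finds prices and a capacity plan whose revenue is within $LH\epsilon$ of the supremum. It uses $O((K+1)^L L\log(2L))$ operations, which is polynomial for fixed $L$. Both the margin $\epsilon$ and the restriction to fixed $L$ are present in [1]. The simplifications are as follows.

| Step | In [1] | Here |
|---|---|---|
| Capacity planning | A structure lemma, three reformulations and an exchange argument | A plan collects at most $m$ marginal gains |
| Order of users and maximality of prices | Two separate arguments | Inequality (5) |
| Indifferent users | A reduction for one-user classes and a perturbation of an optimal solution | No separate argument |

**(iii) Performance Evaluation** (Section 6). We check the formulas against an instance reported in [1].

## 2 Related Works

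**QoS-Differentiated Pricing.** The result reproved here consists of Theorems 5.2–5.4 of [1], and we know of no other proof of the joint statement. Wu, De Pellegrini and Casale [2] treat a variant with no admission control and a fixed tie-breaking rule. They obtain its segmentation and prices through three lemmas and three propositions. Our check that the proposed prices induce the intended choices, Theorem 5.1(ii), is essentially the computation in [1], [2]. The saving lies in proving that no other solution does better.

**Screening and Upgrade Pricing.** The price formula is classical in monopoly screening [3], [4]. The usual derivation first orders the users by adding pairs of incentive constraints, and then determines which constraints bind at an optimum. Below, a single comparison does both jobs, and no optimum is assumed to exist.

The tools are not new. Working with price increments is the demand-profile or upgrades method of Wilson [5] and of Johnson and Myatt [6]; see Yang [7] for a recent use. Separating neighboring qualities by an indifferent consumer is standard in vertical differentiation [8]. For linear valuations, van Lent, Golak and Grigoriev [9, Lemma 3] use a two-sided inequality close to (5) to prove convexity of prices, and order the users in a separate lemma.

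**Resource Allocation.** Lemma 5.1 is an instance of greedy marginal allocation for separable concave objectives; see Fox [10]. We include its proof. No result from these works is assumed below.

## 3 System Description

### 3.1 The Service and Pricing Model

SLA $l$ promises an expected waiting time of at most $\varphi_l$, where $0\le\varphi_1<\dots<\varphi_L$. Its price per unit of workload is $\theta_l\in(0,\infty]$. As in [1], an infinite price withdraws the SLA.

### 3.2 User's Choice

User $i\in\{1,\dots,K\}$ submits jobs at rate $h_i>0$, and $H=\sum_i h_i$. The mean runtime of a job is one. Under SLA $l$, the user's utility per unit of workload is $\mathcal U_i(\varphi_l)$.

**Assumption 1.** The utility $\mathcal U_i(\varphi_l)$ is strictly decreasing in $l$ and in $i$. For $l<l'$, the difference $\mathcal U_i(\varphi_l)-\mathcal U_i(\varphi_{l'})$ is strictly decreasing in $i$.

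The utilities of [1] satisfy this assumption. They decrease with delay and have the form $\alpha_i a(\varphi)+b(\varphi)$, where $\alpha_1>\dots>\alpha_K$ and $a$ is positive and strictly decreasing. We do not need the convexity assumed there.

The *surplus* of user $i$ is $\mathcal U_i(\varphi_l)-\theta_l$ under SLA $l$, and zero if the user does not buy. Each user selects one option of maximum surplus, with ties broken arbitrarily. In [1], a user buys only at positive surplus and breaks ties between SLAs at random. Every realization of that rule is allowed here, so our upper bounds also apply to its expected revenue. The prices we construct leave every user with a unique best option.

### 3.3 Capacity Partition

Let $\Lambda_l$ be the total job rate of the users who select SLA $l$. One server can carry a rate of at most $c_l\ge0$ under this SLA. This constant is written $\lambda_{max}^{(l)}$ in [1], and it is the only way in which the dispatching policy enters the optimization.

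A *plan* assigns $m_l$ servers to SLA $l$ and accepts its jobs at rate $\Lambda_l^+$, subject to

$$
m_l\in\mathbb Z_{\ge0},\qquad \sum_l m_l\le m,\qquad 0\le\Lambda_l^+\le\min\{\Lambda_l,\;m_lc_l\}. \tag{1}
$$

## 4 Goals and Problem Formulation

An *outcome* consists of prices, surplus-maximizing choices, and a plan for those choices. Its revenue is $\sum_l\theta_l\Lambda_l^+$, summed over the SLAs that some user selects. Let $V^*$ be the supremum of the revenue over all outcomes.

**Problem 1 (Capacity Planning).** Given the prices and the rates $\Lambda_l$, find a plan of maximum revenue.

**Problem 2 (Optimal Prices).** Compute $V^*$, and find prices and a plan whose revenue is arbitrarily close to it.

The words "arbitrarily close" are needed under the choice rule of [1]. There every buyer has positive surplus. A small common increase of all prices therefore changes no choice, and it raises any positive revenue. This is why the optimal prices of [1] contain a small parameter $\epsilon$.

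By an *operation* we mean an arithmetic operation, a comparison, or rounding down to an integer.

## 5 Revenue Maximization

### 5.1 Capacity Planning

For each selected SLA $l$ and each $j\ge1$, the *gain* of its $j$-th server is

$$
g_{l,j}=\theta_l\big(\min\{\Lambda_l,jc_l\}-\min\{\Lambda_l,(j-1)c_l\}\big).
$$

**Lemma 5.1.** *Take the $m$ largest positive gains, or all positive gains if there are fewer than $m$. Let $m_l$ be the number taken from SLA $l$, and put $\Lambda_l^+=\min\{\Lambda_l,m_lc_l\}$. This plan solves Problem 1 and can be computed in $O(L\log(2L))$ operations.*

*Proof.* If $c_l=0$, all gains of SLA $l$ vanish. Otherwise, with $q_l=\lfloor\Lambda_l/c_l\rfloor$, they form the nonincreasing sequence

$$
\underbrace{\theta_lc_l,\ \dots,\ \theta_lc_l}_{q_l\text{ times}},\quad \theta_l(\Lambda_l-q_lc_l),\quad 0,\ 0,\ \dots \tag{2}
$$

By (1), the most that SLA $l$ can earn with $m_l$ servers is the sum of its first $m_l$ gains. So no plan earns more than the sum of the $m$ largest gains. The stated plan earns this much, because the first $m_l$ gains of each SLA are its largest. To compute it, sort the at most $2L$ pairs (gain, multiplicity) given by (2), and assign servers in batches. ∎

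### 5.2 Prices of Different SLAs

Given a nonempty set $S$ of SLAs, renumber its members $1,\dots,n$ in order of increasing delay. Treat not buying as option $n+1$, with utility and price zero. Write $u_i(k)$ for the utility of option $k$ to user $i$, and $s_i(k)=u_i(k)-\theta_k$ for the surplus.

For $k\le n$, the upgrade from option $k+1$ to option $k$ has value $\Delta_k(i)=u_i(k)-u_i(k+1)$ and price $p_k=\theta_k-\theta_{k+1}$. Thus

$$
s_i(k)-s_i(k+1)=\Delta_k(i)-p_k,\qquad \theta_k=p_k+\dots+p_n. \tag{3}
$$

By Assumption 1, $\Delta_k(i)$ is strictly decreasing in $i$ for every $k\le n$, and is positive for $k<n$.

**Definition 5.1.** A *segmentation* $\sigma$ consists of such a set $S$ and indices $0=i_0<i_1<\dots<i_n\le K$ with $\Delta_n(i_n)>0$. It assigns users $i_{k-1}+1,\dots,i_k$ to SLA $k$, and the remaining users to option $n+1$. Its prices with margin $\epsilon\ge0$ are

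$$
\theta_k^\epsilon(\sigma)=\sum_{r=k}^{n}\big(\Delta_r(i_r)-\epsilon\big),\qquad 1\le k\le n, \tag{4}
$$

and are infinite outside $S$. With the convention $\Delta_k(K+1)=0$, put

$$
\epsilon_\sigma=\min_{1\le k\le n}\Big(\Delta_k(i_k)-\max\{0,\Delta_k(i_k+1)\}\Big)>0.
$$

The prices (4) are exactly those of [1, Definition 5.1].

**Theorem 5.1.** *Under Assumption 1, the following hold.*

*(i) In every outcome in which some user buys, the choices form a segmentation $\sigma$, and $\theta_k\le\theta_k^0(\sigma)$ for every selected SLA $k$.*

*(ii) Let $\sigma$ be a segmentation and $0<\epsilon<\epsilon_\sigma$. Then $\theta_1^\epsilon(\sigma)>\dots>\theta_n^\epsilon(\sigma)>0$, and at these prices each user's unique best option is the one assigned by $\sigma$.*

*Proof.* (i) Let $S$ be the set of selected SLAs, and let $i_k$ be the last user who selects SLA $k$. By (3), every user $j$ who selects option $k+1$ satisfies

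$$
\Delta_k(j)\ \le\ p_k\ \le\ \Delta_k(i_k). \tag{5}
$$

The right inequality comes from the choice of $i_k$ alone, so it holds even if nobody selects $k+1$.

Since $\Delta_k$ is strictly decreasing and $j\ne i_k$, (5) gives $j>i_k$. The users of options $1,\dots,n+1$ therefore form consecutive blocks in this order, and only the last block can be empty. Also $\Delta_n(i_n)\ge p_n=\theta_n>0$, so the blocks form a segmentation $\sigma$. Summing the right inequalities of (5) from $k$ to $n$ gives $\theta_k\le\theta_k^0(\sigma)$.

(ii) Here $p_k=\Delta_k(i_k)-\epsilon>\max\{0,\Delta_k(i_k+1)\}$. Hence the prices are positive and strictly decreasing, and $\Delta_k(i)-p_k$ is positive for $i\le i_k$ and negative for $i>i_k$. If $\sigma$ assigns user $i$ to option $l$, then $i\le i_k$ exactly when $k\ge l$. So (3) gives

$$
s_i(1)<\dots<s_i(l)>\dots>s_i(n+1). \qquad ∎
$$

**Algorithm 1 (Joint Pricing and Capacity Planning).** The input includes a margin $\epsilon>0$.

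1. For each segmentation $\sigma$, apply Lemma 5.1 to the prices $\theta^0(\sigma)$ and the rates $\Lambda_k=h_{i_{k-1}+1}+\dots+h_{i_k}$. Call the resulting revenue $R(\sigma)$.
2. Select a segmentation $\sigma^*$ that maximizes $R$.
3. Return its plan and the prices $\theta^{\epsilon'}(\sigma^*)$, where $\epsilon'=\min\{\epsilon,\epsilon_{\sigma^*}/2\}$.

If there is no segmentation, the algorithm withdraws all SLAs, and we read $\max_\sigma R(\sigma)$ as zero.

**Theorem 5.2.** *Under Assumption 1, $V^*=\max_\sigma R(\sigma)$. For every $\epsilon>0$, the output of Algorithm 1 earns at least $V^*-LH\epsilon$, however users break ties. The algorithm uses $O((K+1)^L L\log(2L))$ operations, and thus runs in polynomial time for fixed $L$.*

*Proof.* An outcome with no buyer earns zero. Any other outcome has a segmentation $\sigma$ by Theorem 5.1(i), and by Lemma 5.1 it earns

$$
\sum_k\theta_k\Lambda_k^+\ \le\ \sum_k\theta_k^0(\sigma)\Lambda_k^+\ \le\ R(\sigma). \tag{6}
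$$

Hence $V^*\le\max_\sigma R(\sigma)$, which also settles the case with no segmentation.

By Theorem 5.1(ii), the returned prices induce exactly the choices of $\sigma^*$, so the returned plan is feasible. Each finite price is within $L\epsilon$ of $\theta_k^0(\sigma^*)$, and the total accepted rate is at most $H$. The revenue is therefore at least $R(\sigma^*)-LH\epsilon$. Letting $\epsilon\to0$ gives $V^*=R(\sigma^*)$.

Finally, a segmentation is specified by listing the last user of each SLA, with $0$ for an unused SLA. There are $(K+1)^L$ such lists. Once the prefix sums of the $h_i$ are known, each list is tested and evaluated in $O(L\log(2L))$ operations. For rational data, all numbers involved have polynomial length. ∎

**Relation to the Original Statements.** Lemma 5.1 gives the capacity theorem [1, Theorem 5.2].

Theorem 5.1 gives the price formula [1, Theorem 5.3] for every segmentation, optimal or not: the prices (4) induce it and tend to the coordinatewise supremum of all prices that do so. The formula is also forced near the optimum. If an outcome with segmentation $\sigma$ earns at least $V^*-\delta$, then (6) yields

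$$
0\le\big(\theta_k^0(\sigma)-\theta_k\big)\Lambda_k^+\le\delta\qquad\text{for every selected SLA }k.
$$

Theorem 5.2 gives [1, Theorem 5.4]. The algorithm there treats one set $S$ at a time. Our proof never changes the set of selected SLAs, so it applies equally with $S$ prescribed. That algorithm also ranks segmentations at the prices $\theta^\epsilon$ instead of $\theta^0$. For $\epsilon\le\min_\sigma\epsilon_\sigma/2$, this ranking earns at least as much as our output, so it has the same guarantee.

## 6 Performance Evaluation

As a check on the formulas, we recompute the first row of [1, Table 2] from its reported segmentation. The data are $m=1000$, $h_i=20$, $c_l=\varphi_l/(1+\varphi_l)$ and

$$
\mathcal U_i(\varphi)=1.05^{\,51-i}\,(0.3+\varphi)^{-0.45}/0.45 .
$$

| Delay | Last user $i_k$ | $\Delta_k(i_k)$ | Price $\theta_k^0$ | Rate $\Lambda_k$ | Servers $m_k$ |
|---|---|---|---|---|---|
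| 0.2 | 2 | 4.658 | 20.81 | 40 | 240 |
| 0.4 | 10 | 3.550 | 16.16 | 160 | 560 |
| 0.8 | 13 | 2.964 | 12.61 | 60 | 135 |
| 1.6 | 15 | 9.642 | 9.64 | 40 | 65 |

Each price is the sum of the upgrade values in its row and the rows below. There are exactly 1000 positive gains, so Lemma 5.1 accepts all jobs of these fifteen users. The prices and server counts agree with [1].

## 7 Concluding Remarks

The joint pricing and capacity theorem of [1] rests on two facts. Servers bring nonincreasing gains, and each upgrade price lies between the upgrade values of the users on its two sides. The second fact bounds every price separately, so admission control and ties need no further treatment. As in [1], users must be strictly ordered, and the running time is polynomial only for fixed $L$.

## References

[1] X. Wu and F. De Pellegrini, "Performance analysis of QoS-differentiated pricing in cloud computing: An analytical approach," arXiv:1709.08909, 2017.

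[2] X. Wu, F. De Pellegrini, and G. Casale, "Delay and price differentiation in cloud computing: A service model, supporting architectures, and performance," arXiv:2007.15314, 2020.

[3] M. Mussa and S. Rosen, "Monopoly and product quality," *Journal of Economic Theory*, vol. 18, pp. 301–317, 1978.

[4] E. Maskin and J. Riley, "Monopoly with incomplete information," *RAND Journal of Economics*, vol. 15, pp. 171–196, 1984.

[5] R. Wilson, *Nonlinear Pricing*. Oxford University Press, 1993.

[6] J. P. Johnson and D. P. Myatt, "Multiproduct quality competition: Fighting brands and product line pruning," *American Economic Review*, vol. 93, pp. 748–774, 2003.

[7] F. Yang, "Screening frontiers," arXiv:2602.20087, 2026.

[8] J. J. Gabszewicz and J.-F. Thisse, "Price competition, quality and income disparities," *Journal of Economic Theory*, vol. 20, pp. 340–359, 1979.

[9] F. van Lent, J. Golak, and A. Grigoriev, "Envy-free pricing under monotone decay valuations," arXiv:2612.24435, 2026.

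[10] B. Fox, "Discrete optimization via marginal analysis," *Management Science*, vol. 13, pp. 210–216, 1966.
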